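# Likelihood search over latent trees: local traps and subtree regrafting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent tree models are graphical models on trees in which only the leaves are observed. Their topology is usually estimated by likelihood hill climbing, or sampled by a Markov chain, using small rearrangements of the current tree. These methods are known to fail on mixtures of trees. Whether they can fail when the model is correct and the data are unlimited has remained open.

We show that they can. For every $k$ we construct a Gaussian or reversible finite-state model and a wrong tree whose population likelihood strictly exceeds that of every other tree within $k$ nearest neighbour interchanges. The wrong tree shares no internal split with the truth, and all its fitted branch lengths are positive. Local search is therefore inconsistent from some starting trees, and local Markov chains mix in time exponential in the sample size. We also prove that, for Gaussian models with arbitrary edge correlations in $(0,1)$, unrestricted subtree regrafting has no spurious local optimum.

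## 1. Introduction

### 1.1. Tree search problems

Learning a latent tree means recovering a tree from independent copies of the variables at its leaves. Let $T$ be a binary tree with $n$ labelled leaves, so that all internal nodes have degree three. Let $P_{T,\theta}$ be the law of the leaves under the parameter $\theta$. Given a true law $P^\star=P_{T^\star,\theta^\star}$, maximizing the population likelihood amounts to minimizing

$$
F(T):=\min_\theta \operatorname{KL}(P^\star\,|\,P_{T,\theta}). \tag{1.1}
$$

Search algorithms compare $F(T)$, or its empirical version, with its values at neighbouring trees. A *subtree prune and regraft* (SPR) move detaches a subtree and reattaches it to another edge. A *nearest neighbour interchange* (NNI) is an SPR move that carries the subtree past a single node.

Each edge divides the leaves into two sets, called its *split*. We say that $T'$ is *$k$-local to $T$* if the edges of $T$ whose splits are absent from $T'$ form connected components with at most $k$ edges each. This covers any sequence of $k$ NNI moves, any SPR move past at most $k$ nodes, and any number of simultaneous NNI moves on pairwise non-adjacent edges.

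The question is whether every $T\ne T^\star$ has a better neighbour.

### 1.2. Gaussian and finite-state models

In both families below, each edge has a parameter $\theta_e\in[0,1]$. We write $\theta_{ij}$ for the product of these parameters along the path from $i$ to $j$, and $\theta_i$ for the parameter of the pendant edge of leaf $i$. True parameters always lie in $(0,1)$.

- In the *Gaussian model*, the nodes carry centered, jointly Gaussian variables $Z_v$ with $\operatorname{Cov}(Z_u,Z_v)=\theta_{uv}$. We observe $X_i=\sigma_iZ_i$ at the leaves. The scales $\sigma_i>0$ are also optimized in (1.1).
- In a *finite-state model*, we fix an irreducible reversible rate matrix on at least two states, with stationary law $\pi$ and spectral gap one. The stationary chain runs along each edge $e$ for time $-\log\theta_e$. This includes the binary symmetric (Ising), Jukes–Cantor and general time-reversible models.

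### 1.3. Motivation and related work

Latent trees are used in unsupervised learning and in phylogenetics [16]. The global maximum likelihood tree is consistent [2], but it is NP-hard to compute for arbitrary data [9]. Standard software therefore relies on NNI moves or on SPR moves of bounded radius [6, 12].

Most work on the likelihood landscape fixes the topology. Multiple maxima for specially chosen data are exhibited in [3, 13]. On the true Gaussian tree, Dagan, Daskalakis and Kandiros [5] prove that the true parameter is the only interior stationary point of the population likelihood. Clancy, Lyu and Roch [4] prove strong concavity near the truth for binary models with short edges.

For search over topologies, Mossel and Vigoda [8] prove exponentially slow mixing when the data come from a mixture of two trees. Their work leaves open the case of a single tree. The closest result for that case is due to Štefankovič and Vigoda [14], who prove rapid mixing of the SPR chain when all branches are sufficiently short. In that regime likelihood reduces to parsimony.

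Other criteria are better understood. SPR search is consistent for balanced minimum evolution [1]. For parsimony on compatible characters, SPR has a single local optimum, whereas NNI can have several [15].

To the best of our knowledge, no strict trap was known for the likelihood of a correctly specified model, even for a single NNI. We also know of no earlier guarantee for likelihood-based SPR search at arbitrary branch lengths.

### 1.4. Main contributions

- For each model of Section 1.2 and each $k$, we construct a wrong tree that is a strict optimum among all trees $k$-local to it (Theorem 3.1).
- For every Gaussian model, we prove that each wrong tree has a strictly better SPR neighbour (Theorem 4.1). By the first result, this fails if the regrafting radius is bounded independently of $n$.
- We deduce that local Markov chains can mix exponentially slowly on data from a single tree. In the Gaussian case, SPR hill climbing is consistent from every starting tree (Corollaries 5.1 and 5.2).

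### 1.5. Outline of the paper

Section 2 recalls facts about tree metrics and Gaussian regression. Section 3 constructs the traps, and Section 4 treats regrafting. Section 5 gives the consequences for finite samples, and Section 6 discusses the scope of the results. The technical proofs are in Appendices A to C.

## 2. Background

### 2.1. Tree metrics and least squares

Give each leaf a mass $m_i>0$ and put $m_A=\sum_{i\in A}m_i$. For functions on unordered pairs of distinct leaves, and for disjoint sets $A,A'$, define

$$
\|d\|^2=\sum_{i<j}m_im_jd_{ij}^2,\qquad
d(A,A')=\frac1{m_Am_{A'}}\sum_{i\in A,\,j\in A'}m_im_jd_{ij}.
$$

Let $\delta_e(i,j)$ be the indicator that $e$ separates $i$ from $j$. Let $V(T)$ be the span of the $\delta_e$ over the edges of $T$. Let $C(T)\subset V(T)$ be the closed cone in which internal edges have nonnegative coefficients and pendant coefficients are unrestricted. For a given $d^\star$, set

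$$
\mathcal E(T)=\min_{d\in C(T)}\|d^\star-d\|^2 .
$$

We use three standard facts [11].

1. The $\delta_e$ are linearly independent.
2. If $T$ is binary, an element of $C(T)$ with positive internal coefficients belongs to the cone of no other binary tree.
3. Call $s\ge0$ an *ultrametric similarity* if $s_{ij}\ge\min(s_{il},s_{lj})$ for distinct leaves. Then $s_{ij}$ is the depth of the last common ancestor $i\wedge j$ in some rooted tree, and $-s$ belongs to the cone of that tree.

In a rooted tree, a *clade* is the set of leaves below a node.

### 2.2. Gaussian regression on trees

Let $S$ and $\Sigma\succ0$ be the true and fitted leaf covariances. Put

$$
K=\Sigma^{-1},\qquad W=K(S-\Sigma)K .
$$

The derivative of the relative entropy along $\Sigma+t\Delta$ is $-\frac12\operatorname{Tr}(W\Delta)$.

A *branch* at an internal node $v$ is the leaf set $A$ of a component of $T-v$. Under the fitted model, define

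$$
c_A=\operatorname{Cov}(X_A,Z_v),\qquad w_A=\Sigma_{AA}^{-1}c_A,
$$

both extended by zero outside $A$. Thus $w_A'X=\mathbb E(Z_v\mid X_A)$.

Branches are independent given $Z_v$. By the Gaussian Bayes formula, regression on a union of branches is a positive combination of the separate regressions. By induction, all regression coefficients are strictly positive when every $\theta_e>0$ and every pendant $\theta_i<1$. By continuity, they are nonnegative whenever $\Sigma\succ0$.

## 3. Traps for local search

### 3.1. Statement and reduction to least squares

**Theorem 3.1.** *Fix a model from Section 1.2 and an integer $k\ge1$. There are binary trees $T^\star$ and $T$ with no common internal split, and a true parameter $\theta^\star$, such that*

$$
0=F(T^\star)<F(T)<F(T')
$$

*for every binary $T'\ne T$ that is $k$-local to $T$. Every optimal parameter on $T$ has all $\theta_e\in(0,1)$.*

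We work with short internal edges and long pendant edges. Let $\nu$ be the multiplicity of the spectral gap as an eigenvalue, with $\nu=1$ in the Gaussian case.

**Lemma 3.2.** *Let $d^\star=\sum_e\ell_e^\star\delta_e$, where $e$ runs over the internal edges of $T^\star$ and $\ell_e^\star>0$. Set $\theta_e^\star=e^{-\varepsilon\ell_e^\star}$ on these edges and $\theta_i^\star=\eta\sqrt{m_i}$ on pendant edges. For every binary $T$,*

$$
\lim_{\varepsilon\to0}\ \limsup_{\eta\to0}\left|\frac{2F(T)}{\nu\eta^4\varepsilon^2}-\mathcal E(T)\right|=0 .
$$

*Suppose also that the point of $C(T)$ nearest to $d^\star$ has positive internal coefficients. If $\varepsilon$ and then $\eta$ are small enough, every optimal parameter on $T$ has all $\theta_e\in(0,1)$.*

The proof is in Appendix A.

### 3.2. Windows

A *window* of $T$ is a nonempty connected set $\omega$ of internal edges. Contracting $\omega$ produces a node, whose branches we call the *blocks* of $\omega$.

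Treat the blocks as leaves, with masses $m_A$ and data $d^\star(A,A')$. Let $\mathcal E_\omega(R)$ be the resulting least squares value of a tree $R$ on the blocks. The tree $T$ induces a binary tree $T_\omega$ on the blocks. We call $\omega$ *stable* if

$$
\mathcal E_\omega(T_\omega)<\mathcal E_\omega(R)\quad\text{for every binary }R\ne T_\omega .
$$

It is classical that least squares branch lengths depend only on block averages [7, 10]. We need a related statement for the optimal values, which is also proved in Appendix A.

**Lemma 3.3.** *Suppose that all windows of $T$ with at most $k$ edges are stable. Then the point of $C(T)$ nearest to $d^\star$ has positive internal coefficients. Moreover, $\mathcal E(T)<\mathcal E(T')$ for every binary $T'\ne T$ that is $k$-local to $T$.*

### 3.3. The wrong tree

Put $r=k+1$ and $q=2^r$. The construction has a small parameter $\mu>0$ and a large integer $B$, chosen in that order.

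A *gadget* is a rooted tree with two *light* leaves $b,c$ and $r$ *heavy* leaves $u_1,\dots,u_r$. The node $v_0$ has children $b$ and $c$. For $1\le j\le r$, the node $v_j$ has children $v_{j-1}$ and $u_j$. The masses are

$$
m_b=m_c=\mu,\qquad m_{u_1}=2,\qquad m_{u_j}=1\quad(j\ge2).
$$

Each light leaf thus carries the fraction $f=\mu/(r+1+2\mu)$ of the mass of its gadget.

The tree $T$ consists of five layers above the gadgets. Its root has three children, and every other internal node has two.

1. The top layer is any such tree with $B$ leaves. Each leaf is the root of a *cell*.
2. A cell is a complete binary tree of depth $r$, ending in $q$ *districts*.
3. A district $P$ is any rooted binary tree ending in $(B-1)q$ *tribes*. These are labelled $(P,Q)$, where $Q$ runs over the districts of the other cells.
4. A tribe is a complete binary tree of depth $r$, ending in $q$ *clans*. These are labelled by $a\in\mathbb F_q$.
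5. A clan is a complete binary tree of depth $2r$, ending in $q^2$ gadgets. These are labelled by $(x,y)\in\mathbb F_q^2$, so that each value of $x$ defines a clade at depth $r$. We call this clade a *row*.

Clan $a$ of tribe $(P,Q)$ and clan $a$ of tribe $(Q,P)$ are *twins*. They lie in different cells.

The leaf $b$ of gadget $(x,y)$ in clan $a$ receives the *colour* $(y,x+ay)$. Each clan contains each colour exactly once. Two rows in different clans of the same tribe have exactly one colour in common.

### 3.4. The true tree

Choose positive numbers $t_v$ on the internal nodes of a clan other than the nodes $v_0$. Let them depend only on depth within the clan and increase strictly downwards. Write $t_j=t_{v_j}$, so that $t_1>\dots>t_r$, and require

$$
4rt_1^2<1. \tag{3.1}
$$

These numbers do not depend on $\mu$ or $B$. Let $M$ be the total mass of $T$.

We define a similarity $s$ that vanishes between distinct *families* of leaves. There are two kinds of families.

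**Twin families.** The heavy leaves and the leaves $c$ of two twin clans form one family. Identify corresponding positions in the two clans, and set

$$
s_{ij}=\begin{cases}
2t_1\sqrt\mu,&\text{if $i$ or $j$ is a leaf $c$},\\
1+\sqrt\mu\,t_v,&\text{for heavy leaves in distinct positions with last common ancestor }v,\\
M/m_i,&\text{for the two heavy leaves in the same position}.
\end{cases}
$$

Two districts in different cells are linked by exactly one pair of twinned tribes. The twin families therefore contribute the same amount $\kappa_0$ to the average similarity of any two such districts.

To compute it, let $m$ be the mass of a tribe. A district has mass $(B-1)qm$, and $M=B(B-1)q^2m$. Hence

$$
\kappa_0=\frac{(1-2f)mM+O(1)}{((B-1)qm)^2}\ \longrightarrow\ 1-2f\qquad(B\to\infty). \tag{3.2}
$$

**Colour families.** The leaves $b$ of one colour form one family. On the nodes strictly above the clan roots, choose numbers $\kappa_v\in(\kappa_0,\kappa_0+1/B)$ that increase strictly downwards. For two leaves of the same colour whose last common ancestor in $T$ is $v$, set

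$$
s_{ij}=\frac{q^2}{f^2}\times
\begin{cases}\kappa_v-\kappa_0,&\text{if they lie in different cells},\\ \kappa_v,&\text{otherwise}.\end{cases}
$$

For small $\mu$ and large $B$, the similarities within each family increase along nested sets. So $s$ is ultrametric.

The construction works as follows. Every heavy leaf is attracted to a distant twin, and the light leaves are not. This difference binds $b$ to $c$, and $c$ holds the pair at the bottom of its gadget. The leaves $b$ then supply the similarity needed higher in the tree, where a bounded window sees them only through averages.

**Proposition 3.4.** *Let $d^\star=-s$. If $\mu$ is small enough and then $B$ is large enough, every window of $T$ with at most $k$ edges is stable.*

The proof is in Appendix B.

**Proof of Theorem 3.1.** Refine the tree of $s$ to a binary tree $T^\star$, giving the new edges small positive lengths. The finitely many strict inequalities in Proposition 3.4 persist. The pendant coefficients of $d^\star$ affect no least squares value, so we discard them.

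The clade below any internal edge of $T$ contains a pair $b,c$, and its complement contains a whole clan. Its split is therefore incompatible with the colour family of that $b$, which is a split of $T^\star$. So the two trees share no internal split, and $\mathcal E(T)>0$. Lemmas 3.3 and 3.2 complete the proof. ∎

## 4. Subtree regrafting in Gaussian models

**Theorem 4.1.** *Consider the Gaussian model with any binary $T^\star$ and any edge parameters $\theta_e^\star\in(0,1)$. Every binary $T\ne T^\star$ has an SPR neighbour $T'$ with $F(T')<F(T)$.*

Call a fitted model *balanced* if it satisfies two conditions:

- every $\theta_e>0$, and every pendant $\theta_i<1$;
- at every internal node, the three variables $w_A'X$ have the same covariance matrix under $\Sigma$ and under $S$.

**Lemma 4.2.** *If $F(T)\le F(T')$ for all SPR neighbours $T'$, then every optimal model on $T$ is balanced.*

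A reduction of stationarity to equations at single nodes is used in [5] for interior points on the true tree. Here we must also handle wrong trees and boundary points.

Let $\psi_i=\sigma_i^2(1-\theta_i^2)$ be the noise variance at leaf $i$, and let $\psi_i^\star$ be its true value.

**Proposition 4.3.** *Given a balanced model on $T\ne T^\star$, some SPR neighbour of $T$ carries a model with strictly smaller relative entropy and with $\psi_i\ge\psi_i^\star$ at every leaf.*

The move reunites two subtrees that are siblings in $T^\star$, as in the arguments for minimum evolution and parsimony in [1, 14]. The new step is a likelihood comparison showing that one of the two ways of reuniting them is an improvement.

Both statements are proved in Appendix C. Together they give Theorem 4.1.

## 5. Finite samples and Markov chains

Suppose that we observe $N$ independent samples. Take a prior that charges every topology and has full support on its parameters. Write $\Pi_N$ for the posterior. Almost surely, for every $T$,

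$$
\frac1N\log\frac{\Pi_N(T)}{\Pi_N(T^\star)}\ \longrightarrow\ -F(T), \tag{5.1}
$$

and the same holds for ratios of maximized likelihoods.

Indeed, the maximizing laws eventually lie in a compact set of positive probability vectors, or of positive definite covariances. On such sets the empirical log-likelihood converges uniformly. This proves the claim for maximized likelihoods and gives the upper bound for integrated likelihoods. Integrating over a small neighbourhood of a minimizer in (1.1) gives the matching lower bound.

**Corollary 5.1.** *In the setting of Theorem 3.1, there is $c>0$ such that the following hold almost surely for large $N$.*

1. *Likelihood hill climbing with $k$-local moves, started at $T$, returns $T$.*
2. *Every Markov chain that preserves $\Pi_N$ and changes the topology only by $k$-local moves has mixing time at least $e^{cN}$. The chain may also update continuous parameters.*

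**Proof.** The first claim follows from the convergence of maximized likelihoods.

For the second, let $\partial T$ be the set of other trees that are $k$-local to $T$. Start the chain from $\Pi_N(\cdot\mid T)$. Its law at any time is at most $\Pi_N/\Pi_N(T)$. So it leaves the topology $T$ within $t$ steps with probability at most $t\,\Pi_N(\partial T)/\Pi_N(T)$. By (5.1), this ratio is exponentially small in $N$, while $\Pi_N(T)\to0$. ∎

**Corollary 5.2.** *In every Gaussian model, almost surely for large $N$, SPR hill climbing returns $T^\star$ from every starting tree. The Metropolis chain on topologies with uniform SPR proposals has mixing time bounded as $N\to\infty$.*

**Proof.** For large $N$, the maximized likelihoods and the posterior respect every strict inequality between values of $F$. Theorem 4.1 then gives the first claim.

Let $L$ be the number of topologies. Every tree has a path to $T^\star$ of length at most $L$ along which all proposals are accepted. The probability of leaving $T^\star$ tends to zero. So the $L$-step probability of being at $T^\star$ is bounded below, uniformly in the starting tree and in large $N$. Doeblin's criterion applies. ∎

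## 6. Discussion

### 6.1. Summary

A correct model and unlimited data do not remove the local optima of likelihood search. For each fixed radius there is a strict trap with positive branch lengths and no correct internal split. For Gaussian models, allowing regrafts at any distance removes all traps.

### 6.2. Complexity

The counterexamples are large, and we have not estimated the smallest possible number of leaves. They concern the worst starting tree, and do not show that a particular initialization rule reaches the trap. The mixing bound in Corollary 5.2 is uniform in $N$, but we do not claim that it is polynomial in $n$.

### 6.3. Finite-state models

Theorem 3.1 holds for all the models of Section 1.2. Theorem 4.1 uses the fact that two Gaussian sibling leaves can be replaced by a single Gaussian sufficient statistic. We leave open whether it extends to finite-state models at arbitrary branch lengths.

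## Appendix A. Least squares reductions

### Proof of Lemma 3.2

We first show that every fitted law with $\operatorname{KL}=O(\eta^4)$ satisfies

$$
2\operatorname{KL}(P^\star\,|\,P_{T,\theta})\ \ge\ \nu\sum_{i<j}(\theta^\star_{ij}-\theta_{ij})^2+o(\eta^4). \tag{A.1}
$$

We also show that equality holds whenever all pendant parameters are $O(\eta)$ and, in the Gaussian case, the scales are the true ones.

In the finite-state case, expand densities relative to $\pi^{\otimes n}$ in products of orthonormal eigenfunctions of the rate matrix. For each pair $i,j$, the $\nu$ eigenfunctions of the spectral gap each give a coefficient $\theta_{ij}$.

If the pendant parameters are $O(\eta)$, every other nonconstant coefficient is $o(\eta^2)$. Single-leaf coefficients vanish. The remaining pair coefficients are zero or are powers of $\theta_{ij}$ with exponent greater than one. Coefficients involving at least three leaves are $O(\eta^3)$.

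In particular, the true density is $1+O(\eta^2)$. By Pinsker's inequality, so is any fitted density with $\operatorname{KL}=O(\eta^4)$. For two such densities, $2\operatorname{KL}$ is their squared $L^2$ distance up to $O(\eta^6)$. Parseval's identity gives both claims.

In the Gaussian case, take unit true scales. Then $S$ and $\Sigma$ are $I+O(\eta^2)$, and

$$
2\operatorname{KL}=\tfrac12\|S-\Sigma\|_F^2+O(\eta^6),\qquad \Sigma_{ij}=\theta_{ij}+O(\eta^4)\quad(i\ne j).
$$

Both claims follow again.

Now let $d=\sum\ell_e\delta_e\in C(T)$. Take $\theta_e=e^{-\varepsilon\ell_e}$ on internal edges and $\theta_i=\eta\sqrt{m_i}\,e^{-\varepsilon\ell_i}$ on pendant edges. This is admissible for small $\eta$. The sum in (A.1) becomes

$$
\eta^4\sum_{i<j}m_im_j\big(e^{-\varepsilon d^\star_{ij}}-e^{-\varepsilon d_{ij}}\big)^2
=\eta^4\varepsilon^2\big(\|d^\star-d\|^2+O(\varepsilon)\big), \tag{A.2}
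$$

uniformly for bounded $d$. This proves the upper bound.

By that bound and (A.1), an optimal parameter satisfies $\theta_{ij}=\eta^2\sqrt{m_im_j}\,(1+O(\varepsilon))$ once $\eta$ is small. It therefore has the form just described, with $d\in C(T)$ bounded. Equations (A.1) and (A.2) give the lower bound.

They also show that $d$ tends to the unique nearest point of $C(T)$. By linear independence its coefficients converge, which proves the last assertion. ∎

### Proof of Lemma 3.3

Let $\Theta$ be a tree obtained by contracting internal edges of $T$. For an internal node $v$ of $\Theta$, let $U_v$ be the space of functions that vanish on pairs within a branch at $v$, and otherwise depend only on the two branches. Orthogonal projection onto $U_v$ takes block averages.

Let $N_v\subset U_v$ be the orthogonal complement of the splits adjacent to $v$. Its elements are characterized by

$$
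\sum_{A'\ne A}m_{A'}\varphi(A,A')=0\quad\text{for every branch }A. \tag{A.3}
$$

Every edge $e$ of $\Theta$ has one side contained in a branch $A$ at $v$. Hence $\langle\varphi,\delta_e\rangle$ is a multiple of the sum in (A.3), and $N_v\perp V(\Theta)$.

For $u\ne v$, only paths through both nodes contribute to an inner product between $N_u$ and $N_v$. That inner product factors into two sums of the form (A.3). Hence $N_u\perp N_v$.

If $R$ refines $\Theta$, each of its additional splits lies in one $U_v$. Pythagoras' theorem now gives

$$
\operatorname{dist}^2\big(d^\star,V(\Theta)+C(R)\big)=c(\Theta)+\sum_\omega\mathcal E_\omega(R_\omega). \tag{A.4}
$$

Here $\omega$ runs over the components of contracted edges, $R_\omega$ is the tree induced on their blocks, and $c(\Theta)$ does not depend on $R$.

First contract a single edge $e$. By stability, $T_\omega$ fits strictly better than the star on its four blocks. So (A.4) is strictly smaller for $R=T$ than for $R=\Theta$. The nearest point of $V(\Theta)+\mathbb R_+\delta_e$ therefore has a positive coefficient on $\delta_e$. By convexity, it is the orthogonal projection of $d^\star$ onto $V(T)$.

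This holds for every internal edge, so that projection lies in $C(T)$ with positive internal coefficients. Consequently, (A.4) with $R=T$ equals $\mathcal E(T)$ for every $\Theta$.

Finally, contract the edges of $T$ whose splits are absent from $T'$. Then $T'$ refines $\Theta$, and $\mathcal E(T')$ is at least (A.4) with $R=T'$. By stability, this strictly exceeds $\mathcal E(T)$. ∎

## Appendix B. Stability of the windows

### Proof of Proposition 3.4

Let $o$ be the highest node of the window. Its *lower blocks* are clades of $T$ whose roots are at most $r$ levels below $o$. Unless $o$ is the root, there is one further block $D$, consisting of all leaves not below $o$.

When $D$ is present, root any tree $R$ on the blocks at $D$. The negatives of the elements of $C(R)$ are exactly the functions

$$
(A,A')\mapsto\tau(A\wedge A')+\gamma_A+\gamma_{A'},\qquad (A,D)\mapsto\gamma_A, \tag{B.1}
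$$

where $\gamma$ is arbitrary and $\tau$ is nondecreasing downwards on the internal nodes of $R$.

**Step 1. Windows whose top lies strictly above the clan roots.**

For a node $v$ of a clan that lies strictly above the gadgets, put

$$
\kappa_v=(1-2f)^2(1+\sqrt\mu\,t_v)+(2f-3f^2)\,2t_1\sqrt\mu=1+\sqrt\mu\,t_v+O(\mu).
$$

This exceeds one for small $\mu$. By (3.2), $\kappa_0+1/B<1$ for large $B$. Thus $\kappa_v$ increases strictly downwards throughout the five layers.

We claim that $s(A,A')=\kappa_v$ for any two lower blocks with last common ancestor $v$. There are four cases.

- *The node $v$ is strictly above the cells.* The blocks are unions of districts from different cells, so the twin families contribute $\kappa_0$. Two clans have $q^2$ colour matches among $q^4$ pairs of gadgets. The colour families therefore contribute $\kappa_v-\kappa_0$.
- *The node $v$ is in a cell, strictly above the tribes.* The blocks are unions of clans, no two of which are twins. The same count gives $\kappa_v$.
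- *The node $v$ is in a tribe, strictly above the clans.* The blocks are unions of rows from different clans. Two such rows have one colour match among $q^2$ pairs of gadgets. This again gives $\kappa_v$.
- *The node $v$ is in a clan.* The blocks are unions of gadgets and have no colour in common. The average of the twin similarity is the displayed $\kappa_v$.

Next, $s(A,D)$ does not depend on the lower block $A$. For the colour families, this is because $D$ is a union of clans and $A$ is a union of gadgets. For the twin families, the contribution is $\kappa_0$ if $o$ is strictly above the cells. Otherwise $D$ contains all the relevant twins, and by symmetry every gadget has the same total similarity with its twin clan.

The block data therefore lie in $C(T_\omega)$ with positive internal coefficients, whether or not $D$ is present. So the window is stable.

**Step 2. The limit problem inside a clan.**

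Now let $o$ be a clan root or a lower node. Fix $\mu$ and let $B\to\infty$. There are finitely many types of such windows. Their lower blocks and mutual similarities do not depend on $B$, while $m_D\to\infty$ and $m_D/M\to1$.

For a heavy leaf $i$, the leaf in the twin position contributes $M/m_D$ to $s(i,D)$. All other leaves together contribute $O(1/M)$. Similarly, $s(c,D)=O(1/M)$.

For a leaf $b$, the other cells contribute $O(1/(fB))$, because $\kappa_v-\kappa_0<1/B$. Its own cell contributes the same order, because that cell has relative mass $1/B$. Hence

$$
s(i,D)\longrightarrow g_i:=\mathbf 1\{i\text{ is heavy}\}.
$$

Let $g_A$ be the mass-weighted average of $g$ over $A$. In (B.1), a bounded least squares value forces $\gamma_A\to g_A$. Conversely, choosing $\gamma_A=s(A,D)$ removes all terms involving $D$. Thus $\mathcal E_\omega(R)$ converges to

$$
\mathcal H(R)=\min_\tau\sum_{\{A,A'\}}m_Am_{A'}\big(h(A,A')-\tau(A\wedge A')\big)^2,
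\qquad h_{ij}=s_{ij}-g_i-g_j+1,
$$

where the sum runs over pairs of lower blocks. The added constant one is absorbed in $\tau$.

Within a clan, $h$ is bounded uniformly for small $\mu$. For heavy leaves $u,u'$,

$$
h_{uu'}=\sqrt\mu\,t_{u\wedge u'},\qquad h_{cu}=2t_1\sqrt\mu,\qquad h_{bu}=0,\qquad h_{bc}=1. \tag{B.2}
$$

It remains to prove that $\mathcal H(T_\omega)<\mathcal H(R)$ for $R\ne T_\omega$ and small $\mu$.

**Step 3. Every lower block contains a heavy leaf.**

Here $h(A,A')=\sqrt\mu\,t_{A\wedge A'}+O(\mu)$, with ancestors taken in $T$. The block masses have positive limits. Since $t$ increases strictly downwards, $\mathcal H(T_\omega)/\mu\to0$, whereas $\mathcal H(R)/\mu$ has a positive limit for every other $R$.

**Step 4. Some lower block contains no heavy leaf.**

The window then contains a node $v_1$, and its top is $v_l$ for some $l\le r$. Its lower blocks are $u_1,\dots,u_l$, together with either the single block $\{b,c\}$ or the two blocks $b$ and $c$. Put $a_0=0$ in the first case and $a_0=2(l+1)t_1^2$ in the second.

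Suppose that $b$ and $c$ form one block or are siblings, and that they meet $u_j$ at the value $\tau=\sqrt\mu\,y_j$. By (B.2), the light–heavy terms total

$$
\mu^2\Big(a_0+2\sum_{j=1}^lm_{u_j}(t_1-y_j)^2\Big). \tag{B.3}
$$

On $T_\omega$, choose $\tau(v_j)=\sqrt\mu\,t_j$, and $\tau(v_0)=1$ if $v_0$ is present. All other terms then vanish. So

$$
\mathcal H(T_\omega)\le\mu^2E_0,\qquad E_0:=a_0+2\sum_{j=2}^l(t_1-t_j)^2\le4rt_1^2<1 .
$$

Suppose that a fixed binary $R$ satisfies $\mathcal H(R)\le\mu^2E_0$ along a sequence $\mu\to0$. We show that $R=T_\omega$.

The optimal $\tau$ equals $\sqrt\mu\,t_j+O(\mu)$ at $u_i\wedge u_j$ for $i<j$. It is $O(\sqrt\mu)$ on light–heavy pairs.

If $b$ and $c$ are separate blocks and are not siblings, their last common ancestor has a heavy descendant. Its value is then at most $O(\sqrt\mu)$. The pair $b,c$ alone costs at least $(1-o(1))\mu^2$, which contradicts $E_0<1$. So (B.3) applies, and the case $l=1$ is settled.

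For $l\ge2$, pass to a subsequence along which the $y_j$ converge. Monotonicity of $\tau$ gives, for the limits,

$$
\min(y_i,y_j)\le t_j\qquad(i<j).
$$

Any $j$ distinct indices include one that is at least $j$. So for $j\ge2$, the $j$-th largest of the $y_i$ is at most $t_j$. It follows that

$$
\sum_{j=1}^l(t_1-y_j)^2\ \ge\ \sum_{j=2}^l(t_1-t_j)^2 .
$$

Since $m_{u_1}=2$, the limit of (B.3) divided by $\mu^2$ is at least $E_0+2(t_1-y_1)^2$. Hence $y_1=t_1$.

For small $\mu$, the light pair and then $u_2,\dots,u_l$ therefore join the path above $u_1$ at strictly decreasing values of $\tau$. They join at distinct nodes and in this order, so $R=T_\omega$.

Choose $\mu$ small enough for Steps 1, 3 and 4. Then choose $B$ large enough for Steps 1 and 2. ∎

## Appendix C. Gaussian regrafting

The minimum in (1.1) is attained, because sublevel sets of the relative entropy are compact among positive definite matrices. All entries of $S$ are positive.

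### Proof of Lemma 4.2

**No edge parameter vanishes.** Suppose otherwise, and contract all edges with $\theta_e>0$. In the resulting tree, a node that contains no leaf of $T$ has degree at least three.

Consider an end of a longest path in this tree. It contains a leaf of $T$. Either its neighbour also contains a leaf, or that neighbour is adjacent to a second node of degree one. So two components containing leaves are joined by one zero edge, or by two zero edges through a leafless component.

Making these edges slightly positive changes $\Sigma$ by $t(c_1c_2'+c_2c_1')$ with $t>0$. Here $c_1$ and $c_2$ are the covariances of $X$ with the two attachment nodes. The vectors $Kc_1$ and $Kc_2$ are nonzero, nonnegative regression vectors. Since $\Sigma$ is block diagonal across components,

$$
c_1'Wc_2=(Kc_1)'S(Kc_2)>0.
$$

This contradicts optimality.

**First-order conditions.** For an oriented edge $e=uv$, let $A$ be the leaves on the side of $u$. Put

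$$
c_e=\operatorname{Cov}(X_A,Z_u),\qquad \bar c_e=\operatorname{Cov}(X_{A^c},Z_v),
$$

both extended by zero. If $\theta_e<1$, varying $\theta_e$ gives $c_e'W\bar c_e=0$. Varying the scales gives $(W\Sigma)_{ii}=0$ for every leaf $i$.

Decomposing the variables on the side of $u$ into independent innovations yields

$$
\Sigma_{AA}=c_ec_e'+\sum_{e'}(1-\theta_{e'}^2)\,c_{e'}c_{e'}' .
$$

The sum runs over the edges on that side, oriented towards $u$. Summing $(W\Sigma)_{ii}=0$ over $i\in A$ gives

$$
c_e'Wc_e+\sum_{e'}(1-\theta_{e'}^2)\,c_{e'}'Wc_{e'}+\theta_e\,c_e'W\bar c_e=0 .
$$

By induction on $|A|$,

$$
\theta_e<1\quad\Longrightarrow\quad c_e'Wc_e=c_e'W\bar c_e=0. \tag{C.1}
$$

**Edges with parameter one.** Take a maximal set of nodes connected by edges with $\theta_e=1$ and containing an internal node. The set may be a single node. All its nodes carry the same variable $Z$. It contains at most one leaf, because $\Sigma\succ0$.

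Let $A_1,A_2,\dots$ be the leaf sets behind its boundary edges. Put $c_j=\operatorname{Cov}(X_{A_j},Z)$ and $c=\operatorname{Cov}(X,Z)$. By (C.1),

$$
c_j'Wc_j=c_j'Wc=0. \tag{C.2}
$$

For $j\ne l$, regraft subtree $j$ onto boundary edge $l$. Multiply the parameters of their two edges by $\sqrt{1+t}$, and give their new common edge the parameter $1/\sqrt{1+t}$. For small $t\ge0$, this is a valid model on $T$ or on an SPR neighbour. Its covariance is $\Sigma+t(c_jc_l'+c_lc_j')$. Therefore

$$
c_j'Wc_l\le0. \tag{C.3}
$$

Suppose that the set contains a leaf $o$. It then has at least two boundary edges. Put $w_j=\Sigma_{A_jA_j}^{-1}c_j$ and $a_j=w_j'c_j<1$. Since $\Sigma w_j=c_j+a_j(c-c_j)$ and $c'KX=X_o/\sigma_o$, we have

$$
Y_j:=(1-a_j)\,c_j'KX=w_j'X-a_jX_o/\sigma_o .
$$

Under $\Sigma$, the $Y_j$ are uncorrelated with each other and with $X_o$. By (C.2), they are also uncorrelated with $X_o$ under $S$. Hence $c_j'Wc_l$ is a positive multiple of $\operatorname{Cov}^\star(w_j'X,w_l'X\mid X_o)$.

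This covariance is positive, because $\theta^\star_{ab}>\theta^\star_{ao}\theta^\star_{bo}$ for leaves $a,b\ne o$. That contradicts (C.3). So the set contains no leaf, and every pendant parameter is less than one.

It follows that $c=\sum_jc_j$. Equations (C.2) and (C.3) now force $c_j'Wc_l=0$ for all $j,l$. At any node of the set, the three vectors $c_A$ are sums of the $c_j$. They span the same three-dimensional space as the vectors

$$
\Sigma w_A=c_A+(w_A'c_A)(c-c_A). \tag{C.4}
$$

Thus $w_A'(S-\Sigma)w_{A'}=(\Sigma w_A)'W(\Sigma w_{A'})=0$, and the model is balanced. ∎

### Proof of Proposition 4.3

**Noise variances.** Let $i$ be a leaf. Let $Y$ and $Y'$ be the regression variables of the other two branches at its neighbour in $T$. Then

$$
\psi_i=\operatorname{Var}(X_i)-\frac{\operatorname{Cov}(X_i,Y)\operatorname{Cov}(X_i,Y')}{\operatorname{Cov}(Y,Y')}.
$$

By balance, these moments may be computed under the true law. Let $z$ be the true variable at the neighbour of $i$ in $T^\star$. The coefficients of $Y$ and $Y'$ are positive, so

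$$
\operatorname{Cov}^\star(Y,Y')\ge\operatorname{Cov}^\star(z,Y)\operatorname{Cov}^\star(z,Y').
$$

Consequently

$$
\psi_i\ge\psi_i^\star. \tag{C.5}
$$

Equality holds exactly when every true path between the two branches passes through the true neighbour of $i$. Balance and (C.4) also give $W_{ii}=0$.

We now argue by induction on $n$. There is nothing to prove for $n=3$. Choose two sibling leaves $i,j$ of $T^\star$, and rescale them so that the true model reads

$$
X_i=z+\xi_i,\qquad X_j=z+\xi_j .
$$

The noises are independent, with variances $\psi_i^\star$ and $\psi_j^\star$. Put $p=1/\psi_i^\star+1/\psi_j^\star$.

**Case 1. The leaves are siblings in $T$.**

Equality holds in (C.5) for both leaves. Their variances also match, so their fitted loadings are the true ones.

Put $\bar X=(X_i/\psi_i^\star+X_j/\psi_j^\star)/p$. Under both laws, $X_i-X_j$ has the same variance and is independent of $\bar X$ and the other leaves. Replacing the pair by the single leaf $\bar X$ therefore preserves the relative entropy. It also preserves balance, because the regression variables at the remaining nodes are unchanged.

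The two reduced trees differ, so induction gives a better model on an SPR neighbour. Its noise variance at $\bar X$ is at least the true one, which exceeds $1/p$. We can thus write $\bar X$ as a latent variable plus independent noise of variance $1/p$. Attach $i$ and $j$ to that variable with their true noises. This gives the required model.

**Case 2. The leaves are not siblings in $T$.**

Each of the other two branches at the neighbour of $i$ contains a leaf different from $j$. So (C.5) is strict for $i$, and likewise for $j$.

For $l\in\{i,j\}$, we may therefore write $X_l=z_l+\xi_l$ in the fitted model. Here $z_l$ is a latent variable in the interior of the pendant edge of $l$, and $\xi_l$ is independent noise of variance $\psi_l^\star$.

Let $X_-$ denote the remaining leaves. Under the fitted model, define

$$
a_l'X_-=\mathbb E(z_l\mid X_-),\qquad G=\operatorname{Cov}\big((z_i,z_j)\mid X_-\big)\succ0 .
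$$

Let $U\succeq0$ be the true covariance of $(z-a_i'X_-,\ z-a_j'X_-)$. Put

$$
\Psi=\operatorname{diag}(\psi_i^\star,\psi_j^\star),\qquad \Gamma=\Psi+G.
$$

Among models with this law of $X_-$, twice the relative entropy of our model is a common constant plus

$$
J=\log\frac{\det\Gamma}{\det\Psi}+\operatorname{Tr}\big(\Gamma^{-1}(U-G)\big).
$$

For $l\in\{i,j\}$ and $g\ge G_{ll}$, form a new latent variable by adding to $z_l$ independent noise of variance $g-G_{ll}$. Attach both $i$ and $j$ to it with their true noises. This is a model on an SPR neighbour. It has the same law of $X_-$ and satisfies (C.5) at every leaf. Its value of $J$ is

$$
J_l(g)=\log(1+pg)+\frac{p\,(U_{ll}-g)}{1+pg}.
$$

We show that one of these values is less than $J$.

By block inversion, the $\{i,j\}$ block of $W$ is $\Gamma^{-1}(U-G)\Gamma^{-1}$. Its diagonal vanishes. With $\rho=2W_{ij}G_{ij}$, we obtain

$$
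U_{ll}-G_{ll}=\rho\,\Gamma_{ll},\qquad \operatorname{Tr}\big(\Gamma^{-1}(U-G)\big)=\rho .
$$

Suppose first that $\rho\ge0$. Then $g=U_{ll}$ is admissible. Nonnegativity of the Gaussian relative entropy gives

$$
\begin{aligned}
J&\ \ge\ \log\frac{\det(\Psi+U)}{\det\Psi}
=\log\Big(1+\frac{U_{ii}}{\psi_i^\star}+\frac{U_{jj}}{\psi_j^\star}+\frac{\det U}{\det\Psi}\Big)\\
&\ \ge\ \min_l\,\log(1+pU_{ll})=\min_lJ_l(U_{ll}).
\end{aligned}
$$

The first inequality is strict unless $U=G$. In that case $\det U>0$, so the second is strict.

Suppose instead that $\rho<0$. The weights $\alpha_l=1/(p\psi_l^\star)$ sum to one, and $p\Gamma_{ll}>1+pG_{ll}$. By concavity of the logarithm,

$$
\begin{aligned}
\sum_l\alpha_lJ_l(G_{ll})
&<\sum_l\alpha_l\log(1+pG_{ll})+\rho\\
&\le\log\Big(1+\frac{G_{ii}}{\psi_i^\star}+\frac{G_{jj}}{\psi_j^\star}\Big)+\rho\ \le\ J .
\end{aligned}
$$

In both situations, one of the two regrafts strictly decreases the relative entropy. ∎

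## References

[1] M. Bordewich, O. Gascuel, K. T. Huber and V. Moulton. Consistency of topological moves based on the balanced minimum evolution principle of phylogenetic inference. *IEEE/ACM Trans. Comput. Biol. Bioinform.* 6, 2009.

[2] J. T. Chang. Full reconstruction of Markov models on evolutionary trees: identifiability and consistency. *Math. Biosci.* 137, 1996.

[3] B. Chor, M. D. Hendy, B. R. Holland and D. Penny. Multiple maxima of likelihood in phylogenetic trees: an analytic approach. *Mol. Biol. Evol.* 17, 2000.

[4] D. Clancy Jr., H. Lyu and S. Roch. Likelihood landscape of binary latent model on a tree. arXiv:2501.17622, 2025.

[5] Y. Dagan, C. Daskalakis and A. V. Kandiros. EM's convergence in Gaussian latent tree models. *Conference on Learning Theory*, 2022. arXiv:2211.11904.

[6] S. Guindon and O. Gascuel. A simple, fast, and accurate algorithm to estimate large phylogenies by maximum likelihood. *Syst. Biol.* 52, 2003.

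[7] R. Mihaescu and L. Pachter. Combinatorics of least-squares trees. *Proc. Natl. Acad. Sci. USA* 105, 2008.

[8] E. Mossel and E. Vigoda. Limitations of Markov chain Monte Carlo algorithms for Bayesian inference of phylogeny. *Ann. Appl. Probab.* 16, 2006.

[9] S. Roch. A short proof that phylogenetic tree reconstruction by maximum likelihood is hard. *IEEE/ACM Trans. Comput. Biol. Bioinform.* 3, 2006.

[10] A. Rzhetsky and M. Nei. Theoretical foundation of the minimum-evolution method of phylogenetic inference. *Mol. Biol. Evol.* 10, 1993.

[11] C. Semple and M. Steel. *Phylogenetics*. Oxford University Press, 2003.

[12] A. Stamatakis. RAxML-VI-HPC: maximum likelihood-based phylogenetic analyses with thousands of taxa and mixed models. *Bioinformatics* 22, 2006.

[13] M. Steel. The maximum likelihood point for a phylogenetic tree is not unique. *Syst. Biol.* 43, 1994.

[14] D. Štefankovič and E. Vigoda. Fast convergence of Markov chain Monte Carlo algorithms for phylogenetic reconstruction with homogeneous data on closely related species. *SIAM J. Discrete Math.* 25, 2011.

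[15] E. Urheim, E. Ford and K. St. John. Characterizing local optima for maximum parsimony. *Bull. Math. Biol.* 78, 2016.

[16] P. Zwiernik. Latent tree models. arXiv:1708.00847, 2017.
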